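# Deterministic Submodular Maximization Subject to a Matroid Constraint: Ratio $1-1/e-\varepsilon$ Requires $2^{\Omega(\varepsilon^{-2/3})}$ Value Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider maximizing a monotone submodular function, given by a value oracle, over the independent sets of a matroid on $n$ elements. Calinescu, Chekuri, Pál, and Vondrák [*SIAM J. Comput.*, 40 (2011), pp. 1740–1766] obtained the optimal ratio $1-1/e$ with a randomized algorithm and asked whether a deterministic algorithm can do the same. Buchbinder and Feldman [FOCS 2024] reached $1-1/e-\varepsilon$ deterministically with $2^{O(1/\varepsilon)}\mathrm{poly}(n)$ queries. We prove that every deterministic algorithm with this ratio needs $2^{\Omega(\varepsilon^{-2/3})}$ value queries, even for a simple partition matroid on $\mathrm{poly}(1/\varepsilon)$ elements. Thus a deterministic algorithm with polynomially many queries has ratio at most $1-1/e-\Omega((\log n)^{-3/2})$, and the question has a negative answer. The proof combines an *online selection rule*, made stable by strong convexity, with a method for *planting an optimal base* after all queries have been answered.

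**Key words.** monotone submodular set function, matroid, derandomization, query complexity

**AMS subject classifications.** 68Q17, 68W20, 68W25

## 1. Introduction

We study the role of randomness in the following problem. The input is a matroid $\mathcal M=(X,\mathcal I)$ on $n$ elements and a function $f:2^X\to\mathbb R_+$ with $f(\emptyset)=0$. The function is *monotone*, meaning $f(A)\le f(B)$ for $A\subseteq B$, and *submodular*, meaning
$$f(A\cup B)+f(A\cap B)\le f(A)+f(B).$$
An algorithm learns about $f$ only through *value queries*, each of which returns $f(S)$ for a set $S$ of its choice. It must output an independent set whose value approximates $OPT=\max_{S\in\mathcal I}f(S)$.

**Randomized algorithms.** Calinescu, Chekuri, Pál, and Vondrák [6] achieved the ratio $1-1/e$ for every matroid. No larger constant is possible with polynomially many queries [13]. Their guarantee has no error term, and they give two separate arguments for eliminating one. Their algorithm estimates the multilinear extension of $f$ by sampling, and they ask in their conclusions whether the same ratio can be obtained deterministically in the value oracle model.

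**Deterministic algorithms.** For uniform matroids, the greedy algorithm already achieves $1-1/e$ [14]. For general matroids, Buchbinder and Feldman [3] achieve $1-1/e-\varepsilon$. Their algorithm splits a solution into about $1/\varepsilon$ pieces and evaluates all unions of pieces, which takes $2^{O(1/\varepsilon)}\mathrm{poly}(n)$ queries. We show that the error term cannot be removed, and that its cost must be exponential in a power of $1/\varepsilon$.

Recall that in a *simple partition matroid* the ground set is divided into parts, and a set is independent if it has at most one element in each part.

**THEOREM 1.1.** *There is a constant $c>0$ with the following property. For every sufficiently small $\varepsilon>0$ and every integer $n\ge\varepsilon^{-11}$, there is a simple partition matroid on $n$ elements such that any deterministic algorithm making at most*
$$2^{c\,\varepsilon^{-2/3}}$$
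*value queries returns, for some monotone submodular $f$, a solution of value less than $(1-1/e-\varepsilon)OPT$.*

We prove this in section 3. The algorithm may know the matroid, query dependent sets, and perform unlimited computation. The values of $f$ are rational numbers with $O(\varepsilon^{-2/3})$ bits.

**Consequences.** The theorem separates deterministic from randomized algorithms, and it bounds the amount of randomness required.

**COROLLARY 1.2.** *The following hold in the value oracle model, already for simple partition matroids.*

1. *A deterministic algorithm with polynomially many queries has ratio at most $1-1/e-\Omega((\log n)^{-3/2})$. The constant depends on the degree of the polynomial.*
2. *A deterministic $(1-1/e)$-approximation requires $2^{n^{\Omega(1)}}$ queries.*
3. *An algorithm with polynomially many queries and expected ratio $1-1/e$ requires $n^{\Omega(1)}$ random bits in the worst case.*

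**Remarks on tightness.** Taking $\varepsilon=1/\log n$ in [3] gives the ratio $1-1/e-O(1/\log n)$ with polynomially many queries. The loss caused by determinism therefore lies between the orders $(\log n)^{-3/2}$ and $(\log n)^{-1}$. We do not close this gap.

**Prior and related work.** The deterministic ratio $1/2$ of Fisher, Nemhauser, and Wolsey [8] was first improved by Buchbinder, Feldman, and Garg [5], who obtained $0.5008$. The algorithm of [3] derandomizes the non-oblivious local search of Filmus and Ward [7]. A second derandomization appears in [4], and Terao [15] reduces the number of value queries to $2^{O(1/\varepsilon)}n\log n$. These algorithms for $1-1/e-\varepsilon$ all depend at least exponentially on $1/\varepsilon$.

The classical oracle lower bounds [13, 12, 16] concern ratios above $1-1/e$. They hide a good solution by making $f$ agree with a fixed function on all sets that are nearly uncorrelated with that solution. We use this idea too, but our reference function is built adaptively. Li, Liu, and Vondrák [11] showed that approaching $1-1/e$ is costly in a different resource, the number of parallel rounds. Closest in spirit is the separation of deterministic and randomized query complexity for correlated equilibria by Hart and Nisan [9].

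Three further devices have precedents. Our priority weights are a soft form of ball carving, as used by Bartal [1]. The stability of strongly convex minimization is standard in learning theory [2]. Absorbing small errors with a concave function of cardinality is also a known technique; see, for example, [10].

## 2. Overview of techniques

We first fix notation and then describe the construction informally.

### 2.1. Preliminaries

**Parameters.** Let $m$ be a large even integer. It will be proportional to the logarithm of the number of queries. Set
$$d=m^8,\qquad \delta=c_1m^{-3/2},\qquad \tau=m^{-2},\qquad \kappa=1+\frac{\delta}{50},\qquad \gamma=\frac1{1600},\qquad K=1000.$$
Here $c_1\le1$ is a small positive constant, chosen in the proof of Lemma 3.6. Constants in $O(\cdot)$ are absolute and do not depend on $c_1$. After fixing $c_1$, we take $m$ sufficiently large.

The ground set $X$ consists of $d$ parts $X_1,\dots,X_d$ with $d$ elements each. A base contains one element of every part.

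**Smooth functions.** For $x\in[0,1]^X$ and $S\subseteq X$, write
$$\bar x(S)=\frac1d\sum_{k\in S}x_k,\qquad t=\bar x(X),\qquad D_k=d\,\frac{\partial}{\partial x_k}.$$
All derivatives with respect to coordinates, including auxiliary coordinates introduced later, carry this factor $d$. If a smooth $F$ satisfies $D_kF\ge0$ and $D_kD_{k'}F\le0$ for all $k\ne k'$, then integration shows that $S\mapsto F(\mathbf 1_S)$ is monotone submodular. Taking the minimum with a constant preserves monotone submodularity.

**Cutoffs.** Fix the following smooth functions on $\mathbb R$.

- $\theta$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
- $\chi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[3/4,\infty)$.
- $\nu(t)=\frac12\int_0^t\theta$. Thus $\nu(t)=t/2$ on $[0,1]$, $0\le\nu'\le1/2$, and $\nu'=0$ on $[2,\infty)$.
- $\varphi$ is concave and nondecreasing, with $\varphi(y)=y$ for $y\le-1/200$ and $\varphi(y)=0$ for $y\ge1/200$.

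**Capped loads.** Define
$$\lambda_i(x)=K\Big(1-\prod_{k\in X_i}(1-x_k/K)\Big).$$
This function has first partial derivatives in $[0,1]$ before scaling by $d$, and its mixed second partial derivatives are nonpositive. Moreover,
$$\max_{k\in X_i}x_k\le\lambda_i(x)\le\min\Big\{K,\sum_{k\in X_i}x_k\Big\}. \tag{2.1}$$

**Strong convexity.** Let $E,E'$ be differentiable $1$-strongly convex functions on a Euclidean space, with minimizers $g,g'$. We use two standard estimates:
$$\|g-g'\|^2\le|E(g)-E'(g)|+|E(g')-E'(g')|,\qquad \|g-g'\|\le\|\nabla E'(g)\|. \tag{2.2}$$
The first follows by adding $E(g')\ge E(g)+\frac12\|g-g'\|^2$ to its counterpart for $E'$. The second follows from $\langle\nabla E'(g),g-g'\rangle\ge\|g-g'\|^2$.

### 2.2. Our approach

The usual hard instance shows the algorithm the function $1-e^{-t}$ and hides a base $O$ of value almost $1$. This is possible because, at every point, the value plus the average slope in the directions of $O$ is at least $1$.

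We show the algorithm a perturbation of the approximate form $1-e^{-t}(1-\delta\Phi(x))$. For $O$ to remain possible, the average slope of $\Phi$ along $O$ must be essentially nonnegative. For the algorithm to fail, $\Phi$ must be negative at every base it queries.

Let $H$ be a union of half the parts, and consider the *imbalance* $\bar x(H)-t/2$. Its average slope along $O$ is zero, and it vanishes at every base. If $x$ contains $d/2$ elements of $H$ and $t\le3/4$, the imbalance is at least $1/8$. Hence
$$\chi(t)\big(\bar x(H)-t/2-1/10\big)$$
has nonnegative average slope at all points containing $d/2$ elements of $H$, yet it equals $-1/10$ at every base.

No single $H$ works at all points. The adversary therefore chooses a suitable $H$ for each large query after seeing it. Far from all queries it uses a default with a high value. A randomized algorithm can find such points, but the deterministic algorithm never visits them.

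### 2.3. Stable selection

The different choices of $H$ must be combined into one function. The second derivatives of $\delta\Phi$ must be small enough to be absorbed by the concavity of $1-e^{-t}$.

A random sample taken at rate $m/d$ suffices to recognize which of $e^{\gamma m}$ recorded sets are nearly contained in $x$. Averaging a bounded function of this sample gives second derivatives $O(m^2)$. That estimate would permit only $\delta\approx m^{-2}$.

We instead select, approximately, the point of smallest Euclidean norm in the convex hull of the plausible choices. One sampled element changes the objective of this minimization by $O(1/m)$, so it moves the minimizer by $O(m^{-1/2})$. The second derivatives drop to $O(m^{3/2})$, which accounts for the exponent $2/3$.

### 2.4. Planting

The improved bound holds in Euclidean norm and need not hold for each part separately. This causes two difficulties. A set may concentrate on a few parts, which we handle with the capped loads. Also, the concavity available to absorb errors disappears when a set contains almost all of $O$. We therefore make the perturbation saturate before that happens.

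## 3. The lower bound for a partition matroid

### 3.1. The selection rule

Fix an ordered list $T_1,\dots,T_N$ of subsets of $X$, called *anchors*, with $|T_a|=d/2$ and $N\le e^{\gamma m}$. Equip $\mathbb R^d\times\mathbb R$ with the inner product
$$\langle(h,u),(h',u')\rangle=\frac1d\sum_ih_ih_i'+uu'.$$
Suppose $T_a$ meets $n_a$ parts. Choose, by a fixed rule, a vector $h^a\in\{0,1\}^d$ with exactly $d/2$ ones that equals $1$ on those parts. Define
$$v_a=\big(h^a,\tfrac12-\tfrac{n_a}d\big)\quad(a\ge1),\qquad v_0=\big((\tfrac12,\dots,\tfrac12),\tfrac12\big).$$
The vector $v_0$ is the default. All these vectors have norm at most $1$.

For $Y\subseteq X$, which will be a sample of the missing elements, put
$$\omega_a=e^{4\gamma m-|Y\cap T_a|},\qquad \Omega_a=1+\sum_{j=1}^a\omega_j,$$
$$\pi_a=\frac1{\Omega_{a-1}}-\frac1{\Omega_a}=\frac{\omega_a}{\Omega_{a-1}\Omega_a}\quad(a\ge1),\qquad \pi_0=\frac1{\Omega_N}.$$
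The numbers $\pi_a$ form a probability distribution that favors early anchors having small intersection with $Y$.

Let $\Gamma(Y)$ be the minimizer of the $1$-strongly convex function
$$E_Y(g)=\frac12\|g\|^2+\frac1{\gamma m}\ln\sum_{a=0}^N\pi_ae^{-\gamma m\langle g,v_a\rangle}.$$
Setting the gradient to zero gives
$$\Gamma(Y)=\sum_ap_av_a,\qquad p_a\propto\pi_ae^{-\gamma m\langle\Gamma(Y),v_a\rangle},\qquad \sum_ap_a=1. \tag{3.1}$$
In particular $\|\Gamma(Y)\|\le1$, and therefore $p_a\le e^{2\gamma m}\pi_a$.

**LEMMA 3.1.** *The following hold for every $Y\subseteq X$.*

1. *For every $k\in X$, $\|\Gamma(Y\triangle\{k\})-\Gamma(Y)\|=O(m^{-1/2})$.*
2. *If a set $O$ meets every anchor in at most $6m$ elements, then $\sum_{o\in O}\|\Gamma(Y\triangle\{o\})-\Gamma(Y)\|=O(m)$.*
3. *If $Y\cap T_j=\emptyset$, then deleting all anchors after $T_j$ moves $\Gamma(Y)$ by at most $e^{-\gamma m}$.*

*Proof.* Toggling one element changes each $\ln\omega_a$ and $\ln\Omega_a$ by at most $1$. It therefore changes each $\ln\pi_a$ by at most $3$, and it changes $E_Y$ by at most $3/(\gamma m)$ everywhere. The first estimate in (2.2) proves part 1.

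For part 2, let $\Delta_{a,o}$ be the change in $\ln\pi_a$ when $o$ is toggled, and put
$$q_{a,o}=\frac1{\Omega_a}\sum_{1\le j\le a,\ o\in T_j}\omega_j.$$
Toggling $o$ multiplies $\Omega_a$ by $1+(e^{\pm1}-1)q_{a,o}$, so it changes $\ln\Omega_a$ by at most $2q_{a,o}$. Since $\sum_{o\in O}q_{a,o}\le6m$, we obtain $\sum_{o\in O}|\Delta_{a,o}|\le30m$ for every $a$, including $a=0$.

Let $g=\Gamma(Y)$. Using $\sum_ap_a(v_a-g)=0$, we have
$$\nabla E_{Y\triangle\{o\}}(g)=-\frac{\sum_ap_a(e^{\Delta_{a,o}}-1)(v_a-g)}{\sum_ap_ae^{\Delta_{a,o}}}.$$
As $|\Delta_{a,o}|\le3$, this vector has norm $O(\sum_ap_a|\Delta_{a,o}|)$. Now apply the second estimate in (2.2) and sum over $o$.

For part 3, the distributions $\pi$ of the two lists agree on $1,\dots,j$. Each gives the remaining indices total mass $1/\Omega_j\le e^{-4\gamma m}$. On the unit ball, the two sums inside the logarithm are both at least $e^{-\gamma m}$ and differ by at most $e^{-3\gamma m}$. The two objectives thus differ there by at most $e^{-2\gamma m}/(\gamma m)$, and (2.2) gives the claim. ∎

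For $x\in[0,1]^X$, let $Y_x$ contain each element $k$ independently with probability $\frac md(1-x_k)$. Define
$$g(x)=(h(x),u(x))=\mathbf E[\Gamma(Y_x)].$$
By (3.1), we have $0\le h_i(x)\le1$ and $\frac1d\sum_ih_i(x)=\frac12$.

**LEMMA 3.2.** *Let $D^{(j)}$ be any product of $j$ operators $D_k$. For $1\le j\le4$,*
$$\|D^{(j)}g\|=O(m^{j-1/2}),\qquad |D^{(j)}h_i|=O(m^j). \tag{3.2}$$
*If $O$ meets every anchor in at most $6m$ elements, then for $0\le j\le2$,*
$$\frac1d\sum_{o\in O}\|D^{(j)}D_og\|=O(m^{j+2}/d). \tag{3.3}$$

*Proof.* The map $g$ is multilinear, so a repeated derivative vanishes. For distinct elements, $D^{(j)}g$ is $(-m)^j$ times the expectation of the corresponding $j$-fold difference of $\Gamma$. That difference is a signed sum of $2^{j-1}$ first differences in any one chosen element. Lemma 3.1(1) gives the first bound, and the second holds because the coordinates of $\Gamma$ lie in $[0,1]$. For (3.3), choose the element $o$ and apply Lemma 3.1(2) to each of the $2^j$ terms. ∎

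### 3.2. The reference function

For $x\in[0,1]^X$ and $\ell\in[0,K+1]^d$, define
$$A(x,\ell)=\langle g(x),(\ell,1)\rangle,\qquad \Phi(x,\ell)=\chi(t)\Big(A(x,\ell)-\nu(t)-\frac1{10}\Big).$$
The adversary bases its answers on
$$\widehat F(x)=1-e^{-\kappa t}\big(1-\delta\,\Phi(x,\lambda(x))\big)+\frac{2\delta}{Kd}\sum_i\lambda_i(x). \tag{3.4}$$
The last term will control interactions between elements of the same part.

**LEMMA 3.3.** *For every $x$, $A(x,\lambda(x))\ge0.48$. If a base $B$ contains an anchor, then*
$$\widehat F(\mathbf 1_B)\le1-\frac1e-\frac\delta{60}.$$

*Proof.* Let $\rho_a=\frac12-\bar x(T_a)$, and call anchor $a$ *far* if $\rho_a>0.01$. For a far anchor,
$$\mathbf E[\omega_a]\le e^{4\gamma m-(1-1/e)m\rho_a}\le e^{-4\gamma m}.$$
Since $p_a\le e^{2\gamma m}\pi_a\le e^{2\gamma m}\omega_a$, the far anchors have total expected weight at most $Ne^{-2\gamma m}\le e^{-\gamma m}$.

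For any anchor, choose one of its elements in each of the $n_a$ parts that it meets. By (2.1),
$$\langle v_a,(\lambda(x),1)\rangle\ge\Big(\frac{n_a}d-\rho_a\Big)+\Big(\frac12-\frac{n_a}d\Big)=\frac12-\rho_a\ge0.$$
For $v_0$ this inner product is at least $1/2$. Hence $A\ge0.49(1-e^{-\gamma m})\ge0.48$.

Now let $x=\mathbf 1_B$, so that every $\lambda_i(x)$ equals $1$. Since $|B\cap T_a|\le n_a$,
$$\langle v_a,(\lambda(x),1)\rangle=1-\frac{n_a}d\le\frac12+\rho_a.$$
For $v_0$ the inner product is $1$. The sample $Y_x$ misses the anchor contained in $B$, so $p_0\le e^{-2\gamma m}$. Consequently $A\le0.52$ and $\Phi\le-0.08$. It follows that
$$\widehat F(\mathbf 1_B)\le1-e^{-1-0.02\delta}(1+0.08\delta)+0.002\delta
=1-\frac1e-\Big(\frac{0.06}e-0.002\Big)\delta+O(\delta^2).$$
The coefficient in parentheses exceeds $1/50$. ∎

**LEMMA 3.4.** *Suppose that $|S|<d/2$ or that $S$ contains an anchor. Appending further anchors to the list changes $\widehat F(\mathbf 1_S)$ by $O(e^{-\gamma m})$ in total.*

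*Proof.* In the first case $\chi(t)=0$. In the second, $Y_{\mathbf 1_S}$ always misses an anchor, so Lemma 3.1(3) applies. The change in $A$ is at most $\|(\lambda(\mathbf 1_S),1)\|\,e^{-\gamma m}=O(e^{-\gamma m})$. ∎

### 3.3. Planting an optimal base

Fix a base $O=\{o_1,\dots,o_d\}$, with $o_i\in X_i$, that meets every anchor in at most $6m$ elements. Put
$$z=\bar x(O),\qquad s=t-z,$$
and let $\xi$ be the vector obtained from $x$ by setting the coordinates in $O$ to zero. Then $\lambda_i(x)=\ell_i+b_i$, where
$$\ell_i=\lambda_i(\xi),\qquad b_i=(1-\ell_i/K)\,x_{o_i}. \tag{3.5}$$

For the moment, treat $\ell_i\in[0,K]$ and $b_i\in[0,x_{o_i}]$ as independent coordinates. Call the coordinates $x_o$ (for $o\in O$) and $b_i$ *planted*. Call the remaining $x_k$ and the $\ell_i$ *ordinary*.

Define
$$\widehat P=e^{-\kappa z}\Phi(x,\ell+b)+\frac{e^{-z}-e^{-\kappa z}}\delta,$$
so that
$$e^{-\kappa t}\big(1-\delta\Phi(x,\ell+b)\big)=e^{-\kappa s}\big(e^{-z}-\delta\widehat P\big). \tag{3.6}$$
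Expand $\widehat P$ to first order in the planted coordinates around zero. This gives
$$\widehat P=\Psi+r+Z,$$
where $Z$ is the Taylor remainder and
$$\begin{aligned}
\Psi&=(1-\kappa z)\Phi(\xi,\ell)+\frac z{50}+z\chi'(s)\Big(A(\xi,\ell)-\nu(s)-\frac1{10}\Big)
+\chi(s)\Big(\frac1d\sum_ih_i(\xi)b_i-z\nu'(s)\Big),\\
r&=\frac{\chi(s)}d\sum_{o\in O}x_o\,\langle D_og(\xi),(\ell,1)\rangle.
\end{aligned}$$

**LEMMA 3.5.** *The three terms satisfy the following bounds.*

1. *$\Psi$ and its first planted derivatives are $O(1)$. All its first derivatives are $O(m^{1/2})$, and all its second derivatives are $O(m^{3/2})$.*
2. *All first and second derivatives of $r$ are $O(m^{3/2})$. The function $r$ itself, and its first and second derivatives taken only in ordinary coordinates, are $O(1/m)$.*
3. *The function $\theta(z/\tau)Z$ and its first derivatives are $O(m^{-1/2})$. Its second derivatives are $O(m^{3/2})$.*

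*Proof.* The vectors $(\ell,1)$, $(b,0)$ and $(\ell+b,1)$ have norm $O(1)$. Derivatives in $x$ of their inner products with $g$ are therefore controlled by the norm bound in (3.2). A derivative in $\ell_i$ or $b_i$ replaces such an inner product by $h_i$ or by zero, and the coordinate bound in (3.2) then applies. This proves part 1 and the first assertion of part 2. It also shows that the derivatives of $\widehat P$ of order $j$ are $O(m^{j-1/2})$ for $1\le j\le4$.

By (3.3), the function $r$ and its first two derivatives in ordinary $x$-coordinates are $O(m^4/d)$. For derivatives involving $\ell_i$, note that a coordinate of a vector is at most $\sqrt d$ times its norm. Thus (3.3) bounds these by $O(m^3/\sqrt d)=O(1/m)$.

For part 3 we may assume $z\le2\tau$. The planted coordinates then sum to at most $4\tau d$. By Taylor's theorem, a derivative of $Z$ in $i$ ordinary and $j$ planted coordinates, where $i+j\le2$, is
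$$O\big(m^{i+3/2}\tau^{2-j}\big).$$
The same bound holds for $\theta(z/\tau)Z$, because a planted derivative of the cutoff costs a factor $O(1/\tau)$ and its ordinary derivatives vanish. Substituting $\tau=m^{-2}$ completes the proof. ∎

Fix an absolute constant $C_0$ with $C_0\ge2|\Psi|+1$ and $C_0\ge|D_o\Psi|$ everywhere, for all $o\in O$. Define
$$\Theta=\Psi-C_0(1-z),\qquad P=C_0(1-z)+\varphi(\Theta)+r+\theta(z/\tau)Z.$$
The concave function $\varphi$ provides the saturation described in section 2.4.

Let $R_0$ be determined by $R_0(0)=1$, $R_0'(0)=-1$ and $R_0''(z)=e^{-z}\theta(z/(2\tau))$. It is convex and equals $e^{-z}$ on $[0,2\tau]$. On $[0,1]$ it satisfies
$$-1\le R_0'\le-1+4\tau,\qquad R_0(z)\ge1-z,\qquad R_0(z)\ge1-z+\frac\tau3\ \text{ if }z\ge\frac12. \tag{3.7}$$
Finally, put
$$R=R_0(z)-\delta P,\qquad F^*=1-e^{-\kappa s}R+\frac{2\delta}{Kd}\sum_i(\ell_i+b_i).$$
Let $F(x)$ be the result of substituting (3.5) into $F^*$.

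**LEMMA 3.6.** *If $c_1$ is sufficiently small, then $S\mapsto F(\mathbf 1_S)$ is monotone submodular, $F(0)=0$, and $F(\mathbf 1_O)\ge1$. Moreover,*
$$\min\{F(\mathbf 1_S),1\}=\min\{\widehat F(\mathbf 1_S),1\}$$
*whenever $|S\cap O|\le6m$ or $|S|>md$.*

*Proof.* We evaluate all functions and derivatives at points satisfying (3.5). By Lemma 3.5,
$$\delta P\text{ and all its first and second derivatives are }O(c_1). \tag{3.8}$$
Here the chain rule for $\varphi(\Theta)$ produces products of two first derivatives of $\Theta$, and these are $O(m)$.

*Step 1: values.* If $z\le\tau$, then $\Theta\le-1/2$, so $P=\Psi+r+Z=\widehat P$. By (3.6), $F=\widehat F$ in this region. This covers all sets with $|S\cap O|\le6m$ and shows that $F(0)=0$.

If $|S|>md$, then $s>m-1$ and $\sum_i\lambda_i\ge1$. Both $F(\mathbf 1_S)$ and $\widehat F(\mathbf 1_S)$ are then at least $1-2e^{1-m}+2\delta/(Kd)\ge1$.

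At $x=\mathbf 1_O$ we have $r=0$, $\Theta=1/50$ and $P=0$. Hence $F(\mathbf 1_O)\ge1-4\tau+2\delta/K\ge1$.

*Step 2: saturation.* Suppose first that $x_o=1$ for all $o\in O$. By (2.1),
$$\frac1d\sum_ih_i(\xi)b_i=\frac12-\frac1{Kd}\sum_ih_i(\xi)\ell_i\ge\max\Big\{0,\frac12-\frac sK\Big\}\ge\nu'(s)-\frac2K.$$
Wherever $\chi'(s)\ne0$ we have $s\le3/4$, and Lemma 3.3 gives $A(\xi,\ell)-\nu(s)-1/10\ge0$. Therefore
$$\Theta=\Psi\ge\frac1{50}-\frac2K-O(\delta)\ge\frac1{100}.$$

For fixed $\xi$, substitution (3.5) makes $\Theta$ an affine function of the coordinates $x_o$. Its scaled slopes lie in $[0,2C_0+1]$, by the choice of $C_0$ and because $D_{b_i}\Psi=\chi(s)h_i(\xi)\in[0,1]$. Thus
$$\Theta\ge\frac1{100}-(2C_0+1)(1-z)$$
everywhere. Hence there is an absolute constant $z_1\in(1/2,1)$ such that $\Theta>1/200$ for $z\ge z_1$. In a neighborhood of every such point,
$$P=C_0(1-z)+r. \tag{3.9}$$

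*Step 3: the chain rule.* For $k\in X_i$, let
$$\mathcal D_k=D_k+\frac{\partial\ell_i}{\partial x_k}D_{\ell_i}+\frac{\partial b_i}{\partial x_k}D_{b_i}.$$
The two coefficients are computed from (3.5) at the point under consideration and are then held fixed. Both lie in $[-1,1]$. We have $D_kF=\mathcal D_kF^*$ and, for $k\ne k'$,
$$D_kD_{k'}F=\mathcal D_k\mathcal D_{k'}F^*+J_{kk'}.$$
The term $J_{kk'}$ is zero unless $k$ and $k'$ lie in the same part $X_i$. In that case,
$$J_{kk'}=d\left(\frac{\partial^2\ell_i}{\partial x_k\partial x_{k'}}D_{\ell_i}F^*+\frac{\partial^2b_i}{\partial x_k\partial x_{k'}}D_{b_i}F^*\right).$$

We claim that $J_{kk'}\le0$. Observe that $0\le\varphi'\le1$, that $D_{b_i}\Psi\in[0,1]$, and that
$$D_{\ell_i}\Psi=\big((1-\kappa z)\chi(s)+z\chi'(s)\big)h_i(\xi)\ge-\delta.$$
The function $r$ does not depend on $b$. Parts 2 and 3 of Lemma 3.5 therefore give
$$-o(1)\le D_{b_i}P\le1+o(1),\qquad D_{\ell_i}P\ge-o(1).$$
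The last term of $F^*$ contributes $2\delta/K$ to both derivatives. Thus, for large $m$,
$$0\le D_{b_i}F^*\le\frac{3\delta}2,\qquad D_{\ell_i}F^*\ge\frac{3\delta}{2K}.$$
For distinct $k,k'\in X_i\setminus O$, it follows that
$$J_{kk'}=d\,\frac{\partial^2\ell_i}{\partial x_k\partial x_{k'}}\Big(D_{\ell_i}F^*-\frac{x_{o_i}}KD_{b_i}F^*\Big)\le0,\qquad
J_{ko_i}=-\frac dK\,\frac{\partial\ell_i}{\partial x_k}\,D_{b_i}F^*\le0.$$

*Step 4: the remaining signs.* Let $k,k'\notin O$ and $o,o'\in O$. We establish three sets of inequalities:
$$R>0,\qquad |\mathcal D_kR|\le R/4,\qquad |\mathcal D_k\mathcal D_{k'}R|\le R/4; \tag{3.10}$$
$$\mathcal D_oR\le-1/2,\qquad |\mathcal D_k\mathcal D_oR|\le1/2; \tag{3.11}$$
$$\mathcal D_o\mathcal D_{o'}R\ge0. \tag{3.12}$$

If $z\le z_1$, then $R\ge1-z_1-O(c_1)$, while the derivatives in (3.10) are $O(c_1)$ by (3.8). This proves (3.10) in that region when $c_1$ is small.

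If $z\ge z_1$, then (3.7), (3.9) and Lemma 3.5(2) give
$$R\ge(1-\delta C_0)(1-z)+\frac\tau3-O(\delta/m)\ge\frac\tau4.$$
The derivatives in (3.10) now come only from $r$, so they are $O(\delta/m)=o(\tau)$. This proves (3.10) everywhere.

The inequalities (3.11) follow from (3.7) and (3.8) for small $c_1$.

For $z\le2\tau$, inequality (3.12) follows from (3.8) and $R_0''\ge1/2$. For $z>2\tau$ the cutoff term in $P$ vanishes. Since $r$ and $\Theta$ are affine in the planted coordinates,
$$\mathcal D_o\mathcal D_{o'}R=R_0''(z)-\delta\,\varphi''(\Theta)\,(\mathcal D_o\Theta)(\mathcal D_{o'}\Theta)\ge0.$$
The last inequality uses the nonnegative slopes found in Step 2.

The last term of $F^*$ is linear in $\ell$ and $b$, and it is monotone in $x$ after substitution. The first derivatives of the other terms are
$$e^{-\kappa s}(\kappa R-\mathcal D_kR)\ge0\qquad\text{and}\qquad-e^{-\kappa s}\mathcal D_oR\ge0.$$
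Hence $F$ is monotone. Finally, (3.10)–(3.12) give
$$\begin{aligned}
e^{\kappa s}\mathcal D_k\mathcal D_{k'}F^*&=-\kappa^2R+\kappa\mathcal D_kR+\kappa\mathcal D_{k'}R-\mathcal D_k\mathcal D_{k'}R\le0,\\
e^{\kappa s}\mathcal D_k\mathcal D_oF^*&=\kappa\mathcal D_oR-\mathcal D_k\mathcal D_oR\le0,\\
e^{\kappa s}\mathcal D_o\mathcal D_{o'}F^*&=-\mathcal D_o\mathcal D_{o'}R\le0.
\end{aligned}$$
Together with Step 3, this proves submodularity. ∎

### 3.4. The adversary

Let $n_0=|X|=m^{16}$ and
$$q(j)=\frac{j(2n_0+1-j)}{(n_0+1)^2}.$$
On $\{0,\dots,n_0\}$, this function takes values in $[0,1]$. Its first differences are at least $2/(n_0+1)^2$, and its second differences equal $-2/(n_0+1)^2$. It will absorb the errors in Lemma 3.4.

> **Procedure Answer$(S)$.** The list of anchors is initially empty.
>
> 1. If $|S|\ge d/2$, append to the list any subset of $S$ of size $d/2$.
> 2. Form $\widehat F$ from the current list.
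> 3. Return $\min\{\widehat F(\mathbf 1_S),1\}+\delta^2q(|S|)$, rounded to the nearest multiple of $2^{-m}$.

**LEMMA 3.7.** *For every deterministic algorithm making at most $e^{\gamma m}-1$ value queries, there is a monotone submodular $f$ on $X$ for which its ratio is at most $1-1/e-\delta/100$.*

*Proof.* Modify the algorithm so that it never repeats a query, extends its output to a base $B$, and queries $B$ if it has not already done so. If it would exceed its query budget or fail to output an independent set, replace its output by $\emptyset$. None of these changes lowers its value on a valid input.

Run it against **Answer**. There are at most $e^{\gamma m}$ queries and at most $e^{\gamma m}$ anchors.

Choose a base $O$ uniformly at random. For any fixed $S$ with $|S|\le md$,
$$\Pr[|S\cap O|>6m]\le2^{-6m}\,\mathbf E\big[2^{|S\cap O|}\big]\le(e/64)^m.$$
By the union bound, some base $O$ meets every anchor, and every query of size at most $md$, in at most $6m$ elements. Apply Lemma 3.6 to this base and the final list of anchors. Put
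$$f_0(S)=\min\{F(\mathbf 1_S),1\}+\delta^2q(|S|).$$

Define $f(S)$ to be the answer given if $S$ was queried. Otherwise, let it be $f_0(S)$ rounded to the nearest multiple of $2^{-m}$. Lemmas 3.4 and 3.6 show that, for every $S$,
$$|f(S)-f_0(S)|=O(e^{-\gamma m})\le\frac{\delta^2}{2(n_0+1)^2}.$$
A first difference of $f$ involves two values, and a second difference involves four. The term $\delta^2q$ covers the resulting errors, so $f$ is monotone submodular. Also $f(\emptyset)=0$.

On input $f$, the algorithm sees exactly the simulated answers and outputs $B$. We have $f(O)\ge1$. The base $B$ was queried, so it contains an anchor and meets $O$ in at most $6m$ elements. Lemmas 3.3 and 3.6 give
$$f(B)\le1-\frac1e-\frac\delta{60}+2\delta^2\le1-\frac1e-\frac\delta{100}.\qquad∎$$

*Proof of Theorem 1.1.* Let $m$ be the largest even integer with $c_1m^{-3/2}/100>\varepsilon$. Then $m=\Theta(\varepsilon^{-2/3})$ and $n_0\le\varepsilon^{-32/3}\le n$. Place any remaining $n-n_0$ elements in one additional part, and let $f$ ignore them. For a suitable absolute constant $c>0$, we have $2^{c\varepsilon^{-2/3}}\le e^{\gamma m}-1$, so Lemma 3.7 applies. ∎

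## 4. Applications

We now derive the three parts of Corollary 1.2. Throughout, $n$ is sufficiently large.

**Polynomially many queries.** Suppose an algorithm makes at most $n^k$ queries. Set $\varepsilon=(c/(k\log_2n))^{3/2}$. Then $n\ge\varepsilon^{-11}$ and $n^k=2^{c\varepsilon^{-2/3}}$, so Theorem 1.1 gives part 1.

**The exact ratio.** Set $\varepsilon=n^{-1/11}$. By Theorem 1.1, a deterministic $(1-1/e)$-approximation needs more than $2^{cn^{2/33}}$ queries. This is part 2.

**Random bits.** Suppose an algorithm uses at most $b$ random bits and $Q$ queries and has expected ratio $1-1/e$. Run it on all $2^b$ seeds, query each output, and return the best one. This is a deterministic $(1-1/e)$-approximation, so
$$b+\log_2(Q+1)>cn^{2/33}.$$
Part 3 follows.

## 5. Conclusions

In the value oracle model, randomness is necessary for the ratio $1-1/e$ of [6] with polynomially many queries. This holds already for partition matroids, although uniform matroids need no randomness.

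It remains to determine the exponent of $1/\varepsilon$, which lies between $2/3$ and $1$. In our proof it is governed by the second-derivative bound $O(m^{3/2})$ in Lemma 3.2. A selection rule with second derivatives $O(m)$ would be a natural route to matching [3].

Our hard functions couple all elements of the ground set. They do not split into a sum of individual utilities, so we obtain no lower bound for deterministic submodular welfare maximization. The argument also does not apply to explicitly represented functions, or to algorithms with an oracle for the multilinear extension.
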